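# Instance-Optimal Estimation of the Number of Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Ke, Luo and Wang showed that the eigenvalue ratio $|\lambda_K|/\sqrt{\lambda_1}$ governs the worst-case difficulty of estimating the number of communities $K$. We determine the difficulty of each individual model. We define a distance $\rho$ between block models through densities of colored trees, and prove that two models can be told apart from $n$ nodes when $\sqrt n\rho$ is large and cannot when it is small. This holds for all balanced models with boundedly many node types, from bounded degree to dense, with no eigenvalue condition and no logarithmic loss. One stepwise procedure attains the resulting phase transition for $K$ at every model.

The worst case turns out to be exceptional. For almost every weak-signal stochastic block model, the transition occurs when the eigenvalue ratio is of order $n^{-1/(2\tau)}$, far below the level at which any node can be classified. Here $\tau=(1+o(1))\log K/\log\alpha$ for large $K$, and $\alpha=2.9557\ldots$ is Otter's tree-counting constant. The key tool is a cavity recursion that compares two planted models directly.

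## 1 Introduction

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes. In a block model $P=(\pi,B)$, the node types $\sigma_1,\dots,\sigma_n$ are drawn independently from a distribution $\pi$ on $\{1,\dots,k\}$. Given the types, the edges are independent with

$$\mathbb P(A_{ij}=1\mid\sigma)=B(\sigma_i,\sigma_j),\qquad i<j .$$

Write $P_n$ for the law of $A$. Fix $K_0\ge2$ and a small $c_0>0$, and let $\mathcal M_n$ be the class of models with

$$k\le K_0,\qquad \min_x\pi(x)\ge c_0,\qquad c_0/n\le B(x,y)\le 1/2. \tag{1.1}$$

The parameters may depend on $n$. The matrix $B$ may be singular, and its entries may have different orders. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $(K_0,c_0)$.

The number of communities $K=\kappa(P)$ has two usual meanings. In the stochastic block model (SBM), it is the number of distinct rows of $B$. In the degree-corrected block model (DCBM), a type is a community together with a degree level, and $K$ counts the rows up to positive multiples. Our results apply to both counts unless one is named. Continuously distributed degree parameters are treated in Section 3.5.

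Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $n\,\mathrm{diag}(\pi)^{1/2}B\,\mathrm{diag}(\pi)^{1/2}$, ordered by magnitude. Jin, Ke, Luo and Wang [1] proposed $|\lambda_K|/\sqrt{\lambda_1}$ as the signal-to-noise ratio (SNR) for estimating $K$. Under moderate degree heterogeneity, their stepwise procedure is consistent when this ratio exceeds $C\sqrt{\log n}$. They also showed that uniform consistency fails over a class in which the ratio may tend to zero.

That lower bound exhibits one hard model with a small ratio. It does not say whether a *given* model with a small ratio is hard. To pose this question we must exclude estimators that simply guess $K$. Call $\hat K$ *honest at level $\eta$* if $P_n(\hat K>\kappa(P))\le\eta$ for every $P\in\mathcal M_n$. We ask for three things.

- (R1) An explicit SNR that decides, model by model, whether an honest estimator can find $K$.
- (R2) One estimator that succeeds whenever this SNR is large.
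- (R3) No eigenvalue conditions and no logarithmic gaps.

The following quantity meets these requirements.

**Definition 1.1.** A *frame* for $P=(\pi,B)$ and $P'=(\pi',B')$ consists of a finite set of colors, maps $z,z'$ from the types of the two models to the colors, and a symmetric matrix $B_0$ with positive entries indexed by the colors. The residual kernel of $P$ is

$$G(x,y)=\frac{B(x,y)-B_0(z(x),z(y))}{\sqrt{B_0(z(x),z(y))}} .$$

Let $T$ be a tree with $|T|\ge1$ vertices, in which each vertex $v$ has a color $c_v$. Its density is

$$t(T)=\sum_{(x_v):\,z(x_v)=c_v}\ \prod_{v}\pi(x_v)\prod_{vv'\in E(T)}G(x_v,x_{v'}).$$

Define $G'$ and $t'$ in the same way from $P'$. The *tree distance* and the *tree SNR* are

$$\rho(P,P')=\inf_{\text{frames}}\max\Big\{\|G\|_{\max},\ \|G'\|_{\max},\ \sup_T|t(T)-t'(T)|^{1/|T|}\Big\}, \tag{1.2}$$

$$\mathrm{SNR}^*(P)=\sqrt n\,\inf\{\rho(P,P'):P'\in\mathcal M_n,\ \kappa(P')<\kappa(P)\}.$$

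Thus two models are close when they share a coarse block structure and their residuals have nearly equal tree densities. Our main result is that, for all $P,P'\in\mathcal M_n$,

$$1-\frac{C}{n\rho(P,P')^2}\ \le\ \mathrm{TV}(P_n,P_n')\ \le\ C\sqrt n\,\rho(P,P'). \tag{1.3}$$

Moreover, one statistic attains the left inequality against all $P'$ at once.

**Example 1.** Let $\pi=(\frac12,\frac14,\frac14)$, fix $\beta\in(0,1)$ and $\chi\in\{0,1\}$, and let

$$B=p\begin{pmatrix}1&\beta+\chi\varepsilon&\beta-\chi\varepsilon\\ \beta+\chi\varepsilon&1+\varepsilon&1-\varepsilon\\ \beta-\chi\varepsilon&1-\varepsilon&1+\varepsilon\end{pmatrix},\qquad p\le\tfrac14,\quad np\to\infty,\quad\varepsilon\to0 .$$

This is a DCBM with $K=3$. For both values of $\chi$, the eigenvalue ratio has the order of $\delta=\varepsilon\sqrt{np}$. The case $\chi=0$ is an instance of the lower-bound construction in [1], and its transition is at $\delta\asymp1$. For $\chi=1$, the transition is at $\delta\asymp n^{-1/4}$.

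**Example 2.** Fix $\pi$ and a symmetric $K\times K$ matrix $M$, and consider the SBM

$$B(x,y)=p\{1+\varepsilon M(x,y)\},\qquad 1/n\le p\le 1/4,\qquad \delta=\varepsilon\sqrt{np}\to0. \tag{1.4}$$

For almost every $M$, the eigenvalue ratio again has the order of $\delta$. Changing the type of a node changes the law of its edges by $O(\delta^2)$ in Kullback–Leibler divergence. So no node can be classified better than by guessing, even if all other types are revealed. Nevertheless, for almost every $(\pi,M)$, we can estimate $K$ down to $\delta\asymp n^{-1/(2\tau)}$ and no further. The integer $\tau$ grows only logarithmically in $K$.

### 1.1 Literature review and our contributions

Existing guarantees for estimating $K$ come mainly from likelihood methods [2, 3], goodness-of-fit tests [1, 4, 5], and spectral methods [6, 7, 8, 9]. They assume that the communities can be recovered or that the relevant eigenvalues stand out of the noise. Neither holds in Example 2.

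Sharp lower bounds are known mostly when the null model has one community. See [10] for degree-corrected global testing and [11, 12] for contiguity to the Erdős–Rényi graph. Two papers in this line are closest to ours.

- Cammarata and Ke [13] showed that a degree statistic and a quadrilateral count are jointly optimal for global testing. The exponent $1/4$ for $K=2$ in Example 2 is the rate of their degree statistic.
- Bangachev and Bresler [14] compared signed subgraph counts for testing a block model against $G(n,1/2)$. The normalization by the power $1/|T|$ appears in their work.

When both hypotheses contain communities, neither likelihood is a product measure. Rush, Skerman, Wein and Yang [15] addressed this difficulty for low-degree tests.

Several ideas that we use have earlier sources. Acyclic subgraph counts were used for estimation by Bickel, Chen and Levina [16]. Exact equality of tree densities characterizes fractional isomorphism [17]. For Gaussian mixtures, statistical distance is governed by finitely many moments [18, 19], and (1.3) is a network counterpart. Otter's constant enters correlation testing of graphs in [20], through a different mechanism. The stepwise scheme, which never requires the over-fitting case, is taken from [1].

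Our contributions are the characterization (1.3), an estimator satisfying (R1)–(R3), and the exponent for typical models. To our knowledge, none of these was known beyond the one-community null.

### 1.2 Content

Section 2 describes the algorithm, and Section 3 states its guarantees and the lower bound. Section 4 presents the two facts about trees on which they rest. Section 5 discusses limitations. The appendices contain all proofs.

## 2 The stepwise Refitted Tree (StRT) algorithm

Put $s=4K_0^2$, $L=2^s$ and $\gamma=c_0/(4s)$. Split the nodes into two fixed halves $I$ and $J$. For a matrix $Y$, let $Y[S,S']$ be the average of its entries over $S\times S'$. The constants $C_1,C_2$ below are fixed in Lemma A.1. The algorithm takes a threshold $u\ge1$.

**(a) Coarse clustering.** Consider partitions of $J$ into at most $K_0$ groups, each of size at least $c_0n/3$. Consider also symmetric matrices $\hat B$, indexed by the groups, with entries in $[c_0/n,1/2]$. Choose a pair whose block matrix $\hat\Omega$ on $J\times J$ minimizes

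$$\max_{S,S'\subset J,\ |S|,|S'|\ge\gamma n}\big|A[S,S']^{1/2}-\hat\Omega[S,S']^{1/2}\big| . \tag{2.1}$$

Let $d(a,a')=\max_b|\hat B(a,b)^{1/2}-\hat B(a',b)^{1/2}|$. Link two groups if $d(a,a')\le C_1/\sqrt n$, and call the connected components *colors*. Let $B_0$ be the restriction of $\hat B$ to one representative group per color.

Cut each group $b$ into $s$ nearly equal parts $J_{b1},\dots,J_{bs}$. For $i\in I$ and $l\le s$, let $\hat a_{il}$ be a group $a$ minimizing

$$\max_b\big|A[\{i\},J_{bl}]^{1/2}-\hat B(a,b)^{1/2}\big|,$$

and let $y_{il}$ be its color. Each node of $I$ now has $s$ guesses of its color.

**(b) Goodness-of-fit.** A *marked tree* is a colored tree in which each vertex $v$ also carries a nonempty set $\Lambda_v\subset\{1,\dots,s\}$. Its Refitted Tree count is

$$\hat R(T)=\operatorname*{average}_{(i_v)\text{ distinct in }I}\ \prod_v\prod_{l\in\Lambda_v}1\{y_{i_vl}=c_v\}\prod_{vv'\in E(T)}\frac{A_{i_vi_{v'}}-B_0(c_v,c_{v'})}{\sqrt{B_0(c_v,c_{v'})}} .$$

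A *calibration* of a candidate model $P=(\pi,B)$ is a map $z$ from types to colors, together with probability vectors $q_l(x,\cdot)$ on the colors, such that for all $x,y,l$,

$$\big|B(x,y)^{1/2}-B_0(z(x),z(y))^{1/2}\big|\le C_2/\sqrt n,\qquad q_l(x,z(x))\ge2/3 . \tag{2.2}$$

The count predicted by a calibrated model is

$$R(T;P,q)=\sum_{(x_v)}\prod_v\Big\{\pi(x_v)\prod_{l\in\Lambda_v}q_l(x_v,c_v)\Big\}\prod_{vv'\in E(T)}\frac{B(x_v,x_{v'})-B_0(c_v,c_{v'})}{\sqrt{B_0(c_v,c_{v'})}} .$$

With the convention $\inf\emptyset=\infty$, define

$$\psi_n(P)=\inf_{(z,q)}\max_{|T|\le L}n^{|T|/2}\big|\hat R(T)-R(T;P,q)\big|,\qquad \psi_n^{(m)}=\inf_{P\in\mathcal M_n,\ \kappa(P)\le m}\psi_n(P).$$

**(c) Termination.** Output the first $m$ with $\psi_n^{(m)}\le u$, or $K_0$ if there is none. Call it $\hat K_u$.

**Remark 1.** The map $z$ sends each type as a whole to one color. This is a population form of the non-splitting property of [1]. The guesses themselves may be wrong for a constant fraction of the nodes. Repeated guesses let us cancel these errors exactly, which is how we avoid logarithmic factors.

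**Remark 2.** The minimization of (2.1) is an exhaustive search. The proofs use only the group sizes and inequality (A.2), so any method achieving these may replace it. The rest of StRT consists of polynomially many operations and an optimization in fixed dimension.

## 3 The consistency and instance optimality of StRT

Throughout, $P\in\mathcal M_n$ is the true model, $K=\kappa(P)$, and $\eta_n(u)=Cu^{-2}+Ce^{-cn}$.

### 3.1 The null case and a confidence lower bound for $K$

**Theorem 3.1.** With probability at least $1-\eta_n(u)$, we have $\psi_n(P)\le u$. Hence $\hat K_u$ is honest at level $\eta_n(u)$.

No signal strength is required here.

### 3.2 The under-fitting case and consistency of StRT

**Theorem 3.2.** With probability at least $1-\eta_n(u)$,

$$\psi_n(P')\ge c\sqrt n\,\rho(P,P')-u\qquad\text{simultaneously for all }P'\in\mathcal M_n .$$

Consequently, if $\mathrm{SNR}^*(P)\ge Cu$, then $P_n(\hat K_u\ne K)\le\eta_n(u)$.

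The eigenvalue condition of [1] is one way for the tree SNR to be large.

**Corollary 3.1.** If $|\lambda_K|/\sqrt{\lambda_1}\to\infty$, at any speed, then $\mathrm{SNR}^*(P)\to\infty$.

### 3.3 Information lower bound and phase transition

**Theorem 3.3.** If $P,P'\in\mathcal M_n$ and $\sqrt n\,\rho(P,P')\le c$, then

$$\mathrm{KL}(P_n\,\|\,P_n')\le Cn\,\rho(P,P')^2 .$$

**Corollary 3.2.** The inequalities (1.3) hold. Moreover, every estimator that is honest at level $\eta$ satisfies

$$P_n(\hat K=K)\le\eta+C\,\mathrm{SNR}^*(P).$$

We therefore have a phase transition along every sequence of models in $\mathcal M_n$.

- *Impossibility.* If $\mathrm{SNR}^*(P)\to0$, an estimator that is honest at level $\eta$ finds $K$ with probability at most $\eta+o(1)$. This is so even if it was designed for that sequence.
- *Possibility.* If $\mathrm{SNR}^*(P)\to\infty$ and $u\to\infty$ more slowly, StRT is honest at level $o(1)$ and is consistent.

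### 3.4 Typical models and Otter's constant

Consider (1.4) with the SBM count. For an uncolored tree $T$, let

$$t(T;\pi,M)=\sum_{(x_v)}\prod_v\pi(x_v)\prod_{vv'\in E(T)}M(x_v,x_{v'}).$$

Let $\tau=\tau(\pi,M)$ be the least $e$ such that no pair $(\pi',M')$ with fewer than $K$ types reproduces the densities of all trees with at most $e$ edges.

Otter [21] proved that the number $a_b$ of unlabeled rooted trees on $b$ vertices satisfies $a_b\asymp\alpha^bb^{-3/2}$, where $\alpha=2.9557\ldots$

**Theorem 3.4.** Fix $K\ge2$. For Lebesgue-almost every $(\pi,M)$, the following hold when $K_0\ge K$ and $c_0$ is small enough in terms of $(\pi,M)$.

1. If $n\delta^{2\tau}\to\infty$, then $\mathrm{SNR}^*\to\infty$. If $n\delta^{2\tau}\to0$, then $\mathrm{SNR}^*\to0$.
2. We have $\tau\le2K-2$, with equality for $K=2$ and $K=3$. As $K\to\infty$, uniformly over these $(\pi,M)$,
$$\tau=(1+o(1))\frac{\log K}{\log\alpha}.$$

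A degree-based statistic is suggested in [1, Remark 2] for singular models. Degree moments are densities of stars, and $K-1$ atoms can match the first $2K-3$ of them. Using all trees lowers the required order from $2K-2$ to about $\log K/\log\alpha$.

### 3.5 Arbitrary degree parameters

Now let $(\sigma_i,\theta_i)$ be independent and identically distributed with $\sigma_i\sim\pi$, and let the edge probabilities be $\theta_i\theta_jB(\sigma_i,\sigma_j)$. We use the DCBM count.

Let $\mathcal D_n(p,b)$ contain all such models with $(\pi,B)\in\mathcal M_n$ for which $\theta_i$ and the entries of $B/p$ lie in $[1/b,b]$. The conditional law of $\theta_i$ given $\sigma_i$ is arbitrary. Say that $K$ is *estimable at $P$ uniformly in $\theta$* if, for each fixed large $b$, some estimator is honest at level $o(1)$ over $\mathcal D_n(p,b)$ and is consistent at $P$ uniformly over these laws.

**Theorem 3.5.** Suppose that all entries of $B$ have the order of $p$, with $np/\log n\to\infty$ and $np^2\to0$. Let $D$ range over sequences of diagonal matrices with entries bounded away from $0$ and $\infty$.

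1. If $\mathrm{SNR}^*(\pi,DBD)\to\infty$ for every $D$, then $K$ is estimable at $P$ uniformly in $\theta$.
2. If $\mathrm{SNR}^*(\pi,DBD)\to0$ for some $D$, then it is not.

**Proposition 3.1.** In Example 1, use the DCBM count and let $\delta\to0$.

1. If $\chi=0$, or if $\chi=1$ and $n\delta^4\to0$, then $\mathrm{SNR}^*(\pi,B)\to0$.
2. If $\chi=1$ and $n\delta^4\to\infty$, then $\mathrm{SNR}^*(\pi,DBD)\to\infty$ for every $D$ as above.

So the polynomial gain in Example 1 survives unknown, continuously distributed degree parameters.

## 4 The sufficiency of trees

### 4.1 Comparing two planted models

The usual second moment argument compares each model with a product measure. It fails in Example 2, where two models can be indistinguishable although each is easily distinguished from every Erdős–Rényi graph. The next theorem compares the two models directly. It allows arbitrary latent spaces.

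Fix a color for each node, and numbers $\omega_{ij}\in(0,3/4]$. In the first model, the nodes have independent latent variables $x_i$, whose laws depend only on their colors. The edge probabilities are

$$\omega_{ij}+M(x_i,x_j)\sqrt{\omega_{ij}/n},$$

where $M$ is symmetric. The second model has its own latent laws and its own kernel $M'$. For a colored tree $T$, let $t_\circ(T)=\mathbb E\prod_{vv'}M(x_v,x_{v'})$, where the $x_v$ are independent with the laws of their colors. Define $t_\circ'$ likewise.

**Theorem 4.1.** There are absolute constants $r,C>0$ with the following property. Suppose that:

- in both models, each edge probability is within $\omega_{ij}/8$ of $\omega_{ij}$;
- $|M|\le\delta$ and $|M'|\le\delta$ for some $\delta\le r$;
- $|t_\circ(T)-t_\circ'(T)|\le\Delta\,r^{|T|-1}$ for every colored tree $T$.

Then the Kullback–Leibler divergence between the two laws of $A$ is at most $C(n\Delta^2+\delta^2)$.

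The proof follows posterior expectations of products of $M$ along forests. Removing one node expresses such an expectation through larger forests, as in the cavity method [22]. The *difference* between the two posteriors then obeys a linear recursion, which contracts in a weighted norm. Cycles appear only when two indices coincide, and they contribute $O(\delta/\sqrt n)$.

### 4.2 Small trees control large trees

Theorem 4.1 involves all trees, whereas StRT counts finitely many. The next lemma connects the two. Its constants do not deteriorate when types nearly coincide.

**Lemma 4.1.** Consider a frame for two models with at most $K_0$ types each, and suppose $\|G\|_{\max},\|G'\|_{\max}\le g$. Then for every colored tree $T$,

$$\frac{|t(T)-t'(T)|}{g^{|T|-1}}\le C^{|T|}\max_{|T_1|\le L}\frac{|t(T_1)-t'(T_1)|}{g^{|T_1|-1}} .$$

## 5 Discussions

The tree SNR locates the transition up to constants depending on $(K_0,c_0)$. We do not identify the sharp constant, and our constants, in particular $L$, are too large for practical use.

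Our model class and that of [1] do not contain each other. We allow singular $B$, bounded degrees and arbitrarily weak signals, but we take the types to be random. For continuous degree parameters, Theorem 3.5 needs a bounded ratio and a restricted range of sparsity. It is also uniform in $\theta$ rather than specific to one law of $\theta$. An instance-wise theory for heavy-tailed degrees remains open.

In Theorem 3.4, $n$ tends to infinity before $K$ does. If the formula persisted for $K=n^a$, it would place the transition at the constant $\delta^2=\alpha^{-1/a}$. We have no proof in that regime.

## Appendix A. Proofs of properties of the Refitted Tree statistic

We may assume that $n$ is large, since otherwise $\eta_n(u)\ge1$.

### A.1 The coarse clustering step

Let $\mathcal J$ denote the types and edges within $J$.

**Lemma A.1.** For suitable $C_1,C_2$, there is a $\mathcal J$-measurable event of probability at least $1-Ce^{-cn}$ on which the following hold, conditionally on $\mathcal J$.

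1. Put $q_l(x,c)=\mathbb P(y_{il}=c\mid\sigma_i=x,\mathcal J)$. For some map $z$, the pair $(z,q)$ is a calibration of $P$.
2. There are variables $\xi_i\ge1$, each a function of $\sigma_i$ and the edges from $i$ to $J$, with $\mathbb E\xi_i^m\le C_m$ for every $m$. For all $i,j\in I$ and all $l,l'$, they satisfy
$$\big|B(\sigma_i,\sigma_j)^{1/2}-B_0(y_{il},y_{jl'})^{1/2}\big|\le(\xi_i+\xi_j)/\sqrt n .$$

*Proof.* If $X$ is a sum of independent variables in $[0,2]$, Chernoff's bound gives

$$\mathbb P\big(|\sqrt X-\sqrt{\mathbb EX}|\ge x\big)\le2e^{-x^2/2}. \tag{A.1}$$

Let $\Omega_{ij}=B(\sigma_i,\sigma_j)$. With probability $1-Ce^{-cn}$, every type has at least $c_0n/3$ nodes in $J$, so the true partition is feasible in (2.1). Apply (A.1) with $x=C\sqrt n$ to each of the at most $4^n$ pairs $S,S'$. The diagonal changes an average by $O(1/n)$, and hence its square root by $O(n^{-1/2})$. So the true parameters give the value $O(n^{-1/2})$ in (2.1). By the triangle inequality,

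$$\big|\Omega[S,S']^{1/2}-\hat\Omega[S,S']^{1/2}\big|\le C/\sqrt n\qquad\text{whenever }|S|,|S'|\ge\gamma n. \tag{A.2}$$

For each type $x$, some group $a(x)$ contains a set $S_x$ of at least $\gamma n$ nodes of that type. Applying (A.2) to $(S_x,S_y)$ gives

$$|B(x,y)^{1/2}-\hat B(a(x),a(y))^{1/2}|\le C/\sqrt n .$$

For $i\in I$ of type $x$, the mean of $A[\{i\},J_{bl}]$ is $\Omega[S_x,J_{bl}]$. Apply (A.2) to $(S_x,J_{bl})$, and (A.1) to the edges of $i$. By the definition of $\hat a_{il}$, the variable $\sqrt n\,d(\hat a_{il},a(x))$ has all moments bounded, with bounds that do not involve $C_1$.

Let $z(x)$ be the color of $a(x)$. For large $C_1$, Markov's inequality gives $q_l(x,z(x))\ge2/3$.

Each color has $d$-diameter at most $K_0C_1/\sqrt n$. By symmetry of $\hat B$,

$$|\hat B(a,b)^{1/2}-\hat B(a',b')^{1/2}|\le d(a,a')+d(b,b').$$

This gives (2.2) for large $C_2$. It also gives the second claim, with $\xi_i=C_2+\sqrt n\max_ld(\hat a_{il},a(\sigma_i))$. ∎

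### A.2 Proof of Theorem 3.1

Condition on $\mathcal J$ in the event of Lemma A.1. Given the types, the guesses are independent of each other and of the edges within $I$. Hence $\mathbb E\hat R(T)=R(T;P,q)$.

Consider a summand of $\hat R(T)$ whose indicators all equal one, and an edge factor on the nodes $i,j$. Put $\xi=\xi_i+\xi_j$. Since the marks are nonempty, part 2 of Lemma A.1 applies to the entry of $B_0$ in this factor. Since $nB_0\ge c_0$, we get $B/B_0\le C\xi^2$. So, given the types and the edges to $J$, the factor has mean $O(\xi^2/\sqrt n)$ and second moment $O(\xi^4)$.

Let $T$ have $e$ edges. Two summands on disjoint sets of nodes are independent. Suppose that they share $a\ge1$ nodes and $b$ edges. The shared edges form a forest, so $b\le a-1$. Their covariance is therefore $O(n^{-(e-b)})=O(n^{-e+a-1})$. The fraction of pairs of summands sharing $a$ nodes is $O(n^{-a})$. Thus

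$$\mathrm{Var}\,\hat R(T)\le Cn^{-e-1}=Cn^{-|T|}.$$

There are boundedly many marked trees with $|T|\le L$. By Chebyshev's inequality, with probability at least $1-\eta_n(u)$,

$$\max_{|T|\le L}n^{|T|/2}|\hat R(T)-R(T;P,q)|\le u. \tag{A.3}$$

This gives $\psi_n(P)\le u$, and so $\hat K_u\le K$. ∎

### A.3 Proof of Theorem 3.2

Work on the event (A.3). Let $(z',q')$ be any calibration of $P'$, and let $u'$ be the corresponding maximum in the definition of $\psi_n(P')$. Then

$$|R(T;P,q)-R(T;P',q')|\le(u+u')n^{-|T|/2},\qquad|T|\le L. \tag{A.4}$$

Use the frame $(z,z',B_0)$. By (2.2) and $nB_0\ge c_0$, both residual kernels are bounded by $g=C/\sqrt n$.

We now remove the errors in the guesses. Let $X$ be the disjoint union of the two sets of types. Fix a color $c$, and let $X_c$ be the set of types of that color. For $x\in X$, write $p_l(x)$ for $q_l(x,c)$ or $q'_l(x,c)$, according to the model of $x$. This number is at least $2/3$ on $X_c$ and at most $1/3$ elsewhere.

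Since $|X|^2\le s$, we can assign distinct indices $l(x,x')$ to the ordered pairs in $X$. For $x\in X_c$, define polynomials in $Y=(Y_1,\dots,Y_s)$ by

$$f_x(Y)=\frac{Y_{l(x,x)}}{p_{l(x,x)}(x)}\prod_{x'\notin X_c}\frac{Y_{l(x,x')}-p_{l(x,x')}(x')}{p_{l(x,x')}(x)-p_{l(x,x')}(x')},\qquad f=1-\prod_{x\in X_c}(1-f_x).$$

The polynomial $f$ is multilinear, has no constant term, and has bounded coefficients. At the point $(p_l(x))_{l\le s}$, it equals $1$ if $x\in X_c$ and $0$ otherwise.

Write $f=\sum_{\Lambda\ne\emptyset}f_{c,\Lambda}\prod_{l\in\Lambda}Y_l$. For a colored tree $T$, it follows that

$$t(T)=\sum_{(\Lambda_v)}\Big(\prod_vf_{c_v,\Lambda_v}\Big)R\big(T\text{ marked by }(\Lambda_v);P,q\big).$$

The same identity, with the same coefficients, holds for $t'$ and $(P',q')$. So (A.4) gives $|t(T)-t'(T)|\le C(u+u')n^{-|T|/2}$ for $|T|\le L$. Lemma 4.1 extends this to

$$|t(T)-t'(T)|\le C^{|T|}(u+u')n^{-|T|/2}\qquad\text{for all }T.$$

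As $u\ge1$, we obtain $\sqrt n\,\rho(P,P')\le C(u+u')$. Taking the infimum over calibrations proves the first claim.

If $\mathrm{SNR}^*(P)\ge Cu$ with $C$ large, then $\psi_n^{(m)}>u$ for all $m<K$. Since $\psi_n^{(K)}\le u$ on the same event, $\hat K_u=K$. ∎

### A.4 Proof of Corollary 3.1

Suppose that $\mathrm{SNR}^*(P)$ is bounded along a subsequence. Take $P'$ with $\kappa(P')<K$, and a frame in which the maximum in (1.2) is $O(n^{-1/2})$. One-vertex trees show that the two models use the same colors for large $n$.

Match each type of $P$ with a type of $P'$ of the same color. Since $\operatorname{rank}B'<K$, the matrix $B$ is entrywise within $O(\sqrt{\|B\|_{\max}/n})$ of a matrix of rank less than $K$. Weyl's inequality gives $|\lambda_K|=O(\sqrt{n\|B\|_{\max}})$. As $\lambda_1\ge cn\|B\|_{\max}$, the eigenvalue ratio is bounded along the subsequence. ∎

## Appendix B. Proofs of the sufficiency of trees

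### B.1 A moment inequality

**Lemma B.1.** Let $w_1,\dots,w_N$ be independent, with $N\le n$. Suppose $|\mathbb Ew_j|\le b/n$ and $\mathbb Ew_j^2\le b/n$ for some $b\ge1$. Write $w^S=\prod_{j\in S}w_j$. Then for all real coefficients $c_S$,

$$\mathbb E\Big(\sum_{|S|=m}c_Sw^S\Big)^2\le(2b^2/n)^m\sum_{|S|=m}c_S^2 .$$

*Proof.* Expand in the centered variables. By orthogonality, the left side equals

$$\sum_U\prod_{j\in U}\mathrm{Var}(w_j)\Big(\sum_{S\supset U}c_S\prod_{j\in S\setminus U}\mathbb Ew_j\Big)^2 .$$

By Cauchy–Schwarz, the term for $U$ is at most $(b/n)^{|U|}(b^2/n)^{m-|U|}\sum_{S\supset U}c_S^2$. Each $S$ has $2^m$ subsets $U$. ∎

### B.2 Proof of Theorem 4.1

All norms $\|\cdot\|_2$ are taken under the first model. Fix any set of *observed* node pairs. For an observed pair, put

$$w_{ij}=\frac{A_{ij}-\omega_{ij}}{(1-\omega_{ij})\sqrt{n\omega_{ij}}},$$

and put $w_{ij}=0$ otherwise. The likelihood of an observed pair relative to Bernoulli$(\omega_{ij})$ is $1+w_{ij}M(x_i,x_j)$, and $|w_{ij}M|\le1/2$. Given the true latent variables, the $w_{ij}$ are independent with $|\mathbb Ew_{ij}|\le C/n$ and $\mathbb Ew_{ij}^2\le C/n$.

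*Step 1: the recursion.* Let $V$ be a set of nodes. Let $F$ be a colored multigraph in which some vertices are labeled by distinct nodes of $V$ of the right colors. Call the other vertices *free*. Define

$$\mu_V[F]=\mathbb E\Big[\prod_{vv'\in E(F)}M(x_v,x_{v'})\ \Big|\ \text{observed pairs within }V\Big].$$

Here a labeled vertex uses the latent variable of its node, and a free vertex uses a fresh independent one. Let $\mu'_V[F]$ be the same quantity computed under the second model, evaluated on the same data. Put $\mathcal E_V[F]=\mu_V[F]-\mu'_V[F]$.

Suppose that $i$ is a label of $F$, and put $W=V\setminus\{i\}$. For $S\subset W$, form $F_S$ by making vertex $i$ free and joining it to the vertices labeled by $S$, adding those that are not yet present. Let $O_S$ be the star with leaves labeled by $S$ and a free center of the color of $i$. With $w^S=\prod_{j\in S}w_{ij}$, Bayes' rule gives

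$$\mu_V[F]=\frac1Z\sum_Sw^S\mu_W[F_S],\qquad Z=\sum_Sw^S\mu_W[O_S].$$

Subtracting the same identity for the second model yields

$$\mathcal E_V[F]=\frac1Z\sum_Sw^S\mathcal E_W[F_S]-\frac{\mu'_V[F]}Z\sum_Sw^S\mathcal E_W[O_S]. \tag{B.1}$$

*Step 2: the denominator.* We claim that there is an absolute $C_0\ge1$ such that, for any coefficients $c_S$ depending only on the edges within $W$,

$$\Big\|\frac1Z\sum_{|S|=m}c_Sw^S\Big\|_2\le C_0\Big(\frac{C_0}n\Big)^{m/2}\Big(\sum_{|S|=m}\|c_S\|_2^2\Big)^{1/2}. \tag{B.2}$$

Condition on the true latent variables and on the edges within $W$. Let $\langle\cdot\rangle$ average over the first model's posterior on $W$ and a fresh $x_i$. Then $Z=\langle\prod_j(1+w_{ij}M(x_i,x_j))\rangle$. By Jensen's inequality,

$$Z\ge\prod_j\zeta_j,\qquad\zeta_j=\exp\big\langle\log(1+w_{ij}M(x_i,x_j))\big\rangle .$$

Under the conditioning, $\zeta_j$ depends only on $A_{ij}$. It satisfies $1/4\le\zeta_j^{-2}\le4$ and $|\zeta_j^{-2}-1|\le C|w_{ij}|$. Jensen's inequality, together with $(1+y)^{-2}\le1-2y+Cy^2$ for $|y|\le1/2$, gives $\mathbb E\zeta_j^{-2}\le1+C/n$.

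Weighting by $\prod_j\zeta_j^{-2}$ therefore produces a product measure of total mass at most $C$. After normalization, each $w_{ij}$ still has mean $O(1/n)$ and second moment $O(1/n)$. Apply Lemma B.1 under this measure and then remove the conditioning. This proves (B.2).

*Step 3: induction.* Set

$$\Gamma=8C_0,\qquad r_1=\frac1{2\Gamma\sqrt{C_0}},\qquad r=\frac{r_1}2,\qquad\Delta_1=\Delta+\frac{8C_0^{3/2}\delta}{\sqrt n}.$$

We prove by induction on $|V|$ that every *forest* $F$ with $e$ edges and $\ell$ labels satisfies

$$\|\mathcal E_V[F]\|_2\le\Delta_1r_1^e\,\Gamma^\ell. \tag{B.3}$$

If $\ell=0$, then $\mu_V[F]$ is a product of tree densities. At most $e$ components contain an edge, so telescoping gives $|\mathcal E_V[F]|\le e\Delta r^e\le\Delta r_1^e$. This covers $V=\emptyset$.

If $\ell\ge1$, apply (B.1) and (B.2), and split the terms into three groups.

- If $S$ contains no label of $F$, then $F_S$ is a forest with $e+|S|$ edges and $\ell-1+|S|$ labels. By induction, these terms contribute at most
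$$C_0\Delta_1r_1^e\Gamma^{\ell-1}\sum_{m\ge0}(\sqrt{C_0}\,r_1\Gamma)^m=\tfrac14\Delta_1r_1^e\Gamma^\ell .$$
- At most $\ell n^{m-1}$ sets $S$ of size $m$ contain a label of $F$. For these we use $|\mathcal E_W[F_S]|\le2\delta^{e+m}$. They contribute at most
$$2C_0\sqrt{\ell/n}\,\delta^e\sum_{m\ge1}(\sqrt{C_0}\,\delta)^m\le4C_0^{3/2}\sqrt{\ell/n}\,\delta^{e+1}\le\tfrac12\Delta_1r_1^e\Gamma^\ell .$$
- Each $O_S$ is a forest, and $|\mu'_V[F]|\le\delta^e$. So the second sum in (B.1) contributes at most $2C_0\Delta_1\delta^e\le\frac14\Delta_1r_1^e\Gamma^\ell$.

Adding the three bounds proves (B.3).

*Step 4: the chain rule.* Reveal the node pairs one at a time. When $(i,j)$ is revealed, take the earlier pairs as the observed ones, and let $V$ contain all nodes. Let $F$ be a single edge labeled by $i$ and $j$. The two predictive edge probabilities differ by $\mathcal E_V[F]\sqrt{\omega_{ij}/n}$, and both are within $\omega_{ij}/8$ of $\omega_{ij}$.

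Their divergence is therefore at most $C\mathcal E_V[F]^2/n$. By (B.3), its expectation is at most $C\Delta_1^2/n$. Summing over the pairs gives $Cn\Delta_1^2\le C(n\Delta^2+\delta^2)$. ∎

### B.3 Proof of Lemma 4.1

We use the Nagata–Higman theorem with Razmyslov's bound [23]: in characteristic zero, an associative algebra satisfying $x^N=0$ also satisfies $x_1\cdots x_{N^2}=0$.

In multilinear form, the theorem says that $x_1\cdots x_{N^2}$ is a fixed rational combination of expressions

$$a\Big(\sum_{\varsigma\in S_N}b_{\varsigma(1)}\cdots b_{\varsigma(N)}\Big)a'.$$

Here the $b_i$ are nonempty words, $a$ and $a'$ are possibly empty words, and together they use each variable once. For $N\times N$ matrices, the polarized Cayley–Hamilton identity writes the symmetrized product as a combination of products of fewer $b_i$. The coefficients are signed products of traces of words.

Take $N=2K_0$, so that $N^2=s$. We obtain the following fact.

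(∗) If $H_1,\dots,H_s$ are $N\times N$ matrices of $\ell^\infty$ operator norm at most one, then $H_1\cdots H_s$ is a linear combination of products of proper subsets of them, taken in some order. The absolute values of the coefficients sum to at most $C$.

Let $X$ be the disjoint union of the two sets of types, so that $|X|\le N$. Let $H$ act on $\mathbb R^X$ with the diagonal blocks $g^{-1}G\,\mathrm{diag}(\pi)$ and $g^{-1}G'\mathrm{diag}(\pi')$. For a rooted colored tree $T$ with root color $c$ and child subtrees $T_j$, define

$$\phi_T=1_c\prod_jH\phi_{T_j},$$

where products are pointwise and $1_c$ is the indicator of color $c$. The functional $\nu=(\pi,-\pi')$ satisfies $\nu(\phi_T)=(t(T)-t'(T))/g^{|T|-1}$.

Consider two kinds of linear map. The map $f\mapsto1_cHf$ adds a new root, and the map $f\mapsto(H\phi_{T_j})f$ attaches a branch to the root. Each has norm at most one. Each sends a tree function to a tree function and adds a fixed positive number of vertices.

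Any tree with at least two vertices arises by one such map from a tree of at least half its size. If the root has one child, delete the root; otherwise delete its smallest branch. So if $|T|>L=2^s$, then $\phi_T=H_1\cdots H_s\phi_{T_0}$ for maps $H_i$ of these kinds.

By (∗), $\phi_T$ is a combination of functions of strictly smaller trees, with total coefficient at most $C$. Apply $\nu$ and use induction on $|T|$. ∎

## Appendix C. Proof of the lower bounds

### C.1 Proof of Theorem 3.3

Take a frame in which the maximum in (1.2) is at most $\rho_1$, where $\rho(P,P')<\rho_1\le2c/\sqrt n$. We reveal the colors of the nodes, which can only increase the divergence.

By the one-vertex trees, the color proportions differ by at most $\rho_1<c_0$. Hence both models use the same colors, each with proportion at least $c_0$. The colors contribute at most $Cn\rho_1^2$ to the divergence.

Given the colors, apply Theorem 4.1 with $\omega=B_0$, $M=\sqrt nG$, $M'=\sqrt nG'$ and $\delta=\sqrt n\rho_1$. We have $|\sqrt B-\sqrt{B_0}|\le\rho_1$ and $B\ge c_0/n$, and likewise for $B'$. So the conditions on the edge probabilities hold when $c$ is small.

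The density $t_\circ(T)$ equals $n^{(|T|-1)/2}t(T)$ divided by the product of the proportions of the vertex colors. Therefore

$$|t_\circ(T)-t'_\circ(T)|\le C^{|T|}\delta^{|T|-1}\rho_1\le C\rho_1r^{|T|-1}$$

for small $c$. Theorem 4.1 bounds the conditional divergence by $Cn\rho_1^2$. Let $\rho_1\downarrow\rho(P,P')$. ∎

### C.2 Proof of Corollary 3.2

The right inequality in (1.3) follows from Pinsker's inequality when $\sqrt n\rho\le c$, and is trivial otherwise.

For the left inequality we may assume that $\sqrt n\rho$ is large. Take $u$ to be a small multiple of $\sqrt n\rho$. By Theorems 3.1 and 3.2, the event $\{\psi_n(P')\le u\}$ has probability at least $1-\eta_n(u)$ under $P'$ and at most $\eta_n(u)$ under $P$. The frame with one color and $B_0=1/2$ shows that $\rho\le2$. Hence $\eta_n(u)\le C/(n\rho^2)$.

Finally, if $\kappa(P')<K$, then honesty gives $P_n(\hat K=K)\le\eta+\mathrm{TV}(P_n,P'_n)$. Take the infimum over $P'$. ∎

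## Appendix D. Proof of Theorem 3.4

Trees in this appendix are uncolored unless a frame is mentioned. Let $H=M\,\mathrm{diag}(\pi)$, which is self-adjoint on $L^2(\pi)$. For a rooted tree $T$ with child subtrees $T_j$, put $\phi_T=\prod_jH\phi_{T_j}$. Then $t(T;\pi,M)=\pi(\phi_T)$.

### D.1 A quadrature lemma

Let $r_e=O(\alpha^e)$ be the number of rooted trees with at most $e$ edges.

**Lemma D.1.** For any $(\pi,M)$ and $e\ge1$, there is a pair $(\pi',M')$ with at most $r_e$ types that has the same densities for all trees with at most $e$ edges. It also has the same Gram matrix of the functions $\phi_T$ with $|T|\le(e+1)/2$.

*Proof.* By Carathéodory's theorem, some probability vector $\pi'$ supported on at most $r_e$ types satisfies $\pi'(\phi_T)=\pi(\phi_T)$ for all rooted $T$ with at most $e$ edges.

Let $U$ be the span of the $\phi_T$ with $|T|\le(e+1)/2$. For $f,f_1\in U$, both $ff_1$ and $f\cdot Hf_1$ are combinations of tree functions with at most $e$ edges. So restriction to the support of $\pi'$ is an isometry on $U$. Moreover, the map sending the restriction of $f\in U$ to the restriction of $Hf$ is well defined and symmetric. Extend it to a self-adjoint operator $H'=M'\mathrm{diag}(\pi')$ on $L^2(\pi')$.

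By induction, $\phi'_T$ is the restriction of $\phi_T$ whenever all child subtrees of the root have at most $(e+1)/2$ vertices. Every tree with at most $e$ edges has this property when rooted at a centroid. ∎

### D.2 The value of $\tau$

*Small $K$.* The star with $j$ edges has density $\pi(f^j)$, where $f=H\mathbf 1$. For almost every model, $f$ takes $K$ distinct values. The Hankel matrix $(\pi(f^{i+j}))_{0\le i,j<K}$ is then nonsingular, which is impossible with fewer types. Hence $\tau\le2K-2$.

For $K=2$, one type matches the edge density, so $\tau=2$. For $K=3$, two-point Gauss quadrature matches the first three moments of $f$. On that two-point space we can choose a self-adjoint $H'$ with $H'\mathbf 1=f$ and any prescribed value of $\langle f,H'f\rangle$. This matches the three-edge path, which is the only remaining tree with at most three edges. So $\tau=4$.

*Lower bound.* By Lemma D.1, $\tau>e$ whenever $r_e<K$. Hence $\tau\ge\log K/\log\alpha-O(1)$.

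*Upper bound.* Fix a large $b$. Put $j=b+2$ and

$$m=\Big\lceil\frac{\log(2\,j!\,K)}{(b+1)\log a_b}\Big\rceil,\qquad h=(b+1)(m+1)=\frac{\log K}{\log a_b}+O_b(1).$$

Take a path on $m+b+1$ vertices, rooted at one end. To each of its first $m$ vertices, attach a rooted tree on $b$ vertices as a child subtree. Distinct choices give non-isomorphic rooted trees, because the path always continues into the larger child subtree. We obtain a family $\mathcal R$ of $N=a_b^m$ rooted trees, each with $h$ vertices.

Let $\mathcal T$ consist of the trees formed by joining a center to the roots of $j$ members of $\mathcal R$, with repetition allowed. The center is the only vertex of degree at least $j$. So the members of $\mathcal T$ correspond to multisets, and $|\mathcal T|\ge N^j/j!\ge2KN$. Each has $jh$ edges.

We first show that the functions $\phi_T$, $T\in\mathcal R$, are linearly independent in some model with $K-1$ types. Given $T_0\in\mathcal R$, use its vertices as equally weighted types, and let $M$ have indeterminate entries on its edges and zeros elsewhere. The product of all these indeterminates occurs in $\phi_T(\text{root of }T_0)$ exactly when $T=T_0$.

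So no nontrivial linear relation holds in all these models, and finitely many of them rule out every relation. Their block-diagonal union gives independence, since all members of $\mathcal R$ have the same size. Lemma D.1 reduces the number of types to $r_{2h-1}=O_b(K^{2\log\alpha/\log a_b})$. This is less than $K$ when $b$ and then $K$ are large. Duplicating types gives exactly $K-1$.

Now let $\Phi_k$ be the polynomial map $(\pi,M)\mapsto(t(T;\pi,M))_{T\in\mathcal T}$ for $k$ types, with $\pi\in\mathbb R^k$ unconstrained. Let $d_k$ be the generic rank of its Jacobian. The map factors through the numbers $\pi(x)$ and $H\phi_T(x)$ for $T\in\mathcal R$. Hence

$$d_{K-1}\le(K-1)(N+1)<|\mathcal T|.$$

We claim that $d_K>d_{K-1}$. Choose a model with $K-1$ types and positive weights at which the rank is $d_{K-1}$ and the $\phi_T$, $T\in\mathcal R$, are independent. Both conditions hold generically. Take a nonzero vector $(c_T)_{T\in\mathcal T}$ orthogonal to the columns of the Jacobian there.

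Add a type of weight zero, whose entries of $M$ with the old types form a vector $y$. The derivative of $\sum c_Tt(T)$ in the new weight is a polynomial in $y$. Its terms arise by assigning the new type to exactly one vertex, and the degree in $y$ is the degree of that vertex. So its part of degree $j$ is

$$\sum_{T\in\mathcal T}c_T\prod_{i=1}^j\langle y,\phi_{T_i}\rangle_\pi ,$$

where $T_1,\dots,T_j$ are the subtrees at the center of $T$. This is a nontrivial combination of distinct monomials in independent linear forms, so it is nonzero. For some $y$, the new Jacobian column therefore leaves the span of the old ones. This proves the claim.

The Zariski closure of the image of $\Phi_{K-1}$ has dimension $d_{K-1}$. Its preimage under $\Phi_K$ is thus a proper algebraic set. This set is invariant under scaling $\pi$, so it also has measure zero on $\sum_x\pi(x)=1$. For almost every model, therefore,

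$$\tau\le jh=\frac{b+2}{\log a_b}\log K+O_b(1).$$

Since $(b+2)/\log a_b\to1/\log\alpha$ as $b\to\infty$, part 2 follows.

### D.3 The threshold

Put $g=\varepsilon\sqrt p=\delta/\sqrt n$. Choose $(\pi',M')$ with fewer than $K$ types that matches all trees with fewer than $\tau$ edges. For small $c_0$, the model $(\pi',p(1+\varepsilon M'))$ lies in $\mathcal M_n$.

Use one color and $B_0=p$. The densities of a tree with $e$ edges agree when $e<\tau$, and otherwise differ by at most $2(Cg)^e$. Here and below, constants may depend on $(\pi,M)$. Thus

$$\mathrm{SNR}^*\le C\sqrt n\,g^{\tau/(\tau+1)}=C(\sqrt n\,\delta^\tau)^{1/(\tau+1)},$$

which proves the second assertion of part 1.

For the first assertion, let $\mathcal N_e$ be the set of vectors of densities of trees with at most $e$ edges that are attainable with fewer than $K$ types. This set is semialgebraic, so $\overline{\mathcal N_e}\setminus\mathcal N_e$ has smaller dimension than $\mathcal N_e$. Also, $\mathcal N_e$ lies in the image of the $K$-type models. So the models whose density vector lies in $\overline{\mathcal N_e}\setminus\mathcal N_e$ form a null set. For almost every model, the density vector of order $\tau$ is therefore outside $\overline{\mathcal N_\tau}$.

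Suppose that $\mathrm{SNR}^*$ is bounded along a subsequence. Take $P'$ with fewer than $K$ distinct rows, and a frame in which the maximum in (1.2) is $O(n^{-1/2})$. Both models use the same colors, and $|\sqrt{B_0}-\sqrt p|=O(n^{-1/2})=O(\sqrt p)$. Therefore

$$\frac{B-p}{\sqrt p}=aG+a_1,\qquad\frac{B'-p}{\sqrt p}=aG'+a_1,$$

where $a=O(1)$ and $a_1=O(n^{-1/2})$ depend only on the pair of colors.

Expand the density of an $e$-edge tree in these two kernels. Each term is a product of colored tree densities with $e_1\le e$ edges in total, times a common coefficient of size $O(n^{-(e-e_1)/2})$. Between the two models, such a product differs by $O(n^{-(e_1+1)/2})$. Divide by $g^e$ and put $M'=(B'-p)/(\varepsilon p)$. We obtain

$$|t(T;\pi,M)-t(T;\pi',M')|=O(n^{-1/2}\delta^{-e}),\qquad e\le\tau .$$

If $n\delta^{2\tau}\to\infty$, this places the density vector of $(\pi,M)$ in $\overline{\mathcal N_\tau}$, a contradiction. ∎

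## Appendix E. Proofs for degree-corrected models

### E.1 Proof of Theorem 3.5

We use two known results.

- A sum of independent Bernoulli$(p_j)$ variables with mean $\mu$ has divergence at most $\mu^{-1}\sum_jp_j^3/(1-p_j)$ from Poisson$(\mu)$ [24].
- Let $f$ be real analytic, with values in $(0,1)$, on a neighborhood of a closed subinterval of $(0,1)$. Independent coins of unknown bias $x$ in that interval can be turned into a coin of bias exactly $f(x)$. The number of tosses has exponential tails, uniformly in $x$ [25].

We use them to remove the degree parameters. Split the nodes into halves $I_0,J_0$, and condition on all latent variables. For $i\in I_0$, the number of neighbors in $J_0$ has mean $\mu_i=\theta_iw(\sigma_i)$, where

$$w(x)=\sum_{j\in J_0}\theta_jB(x,\sigma_j)\asymp np .$$

These counts are independent of each other and of the edges within $I_0$. Replacing them by Poisson variables costs $O(np^2)=o(1)$ in divergence.

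Distribute the count of node $i$ uniformly at random among $N=\lceil np\rceil$ bins. The indicators of empty bins are then independent coins of bias $e^{-\mu_i/N}$. For a small constant $a>0$, we have $\mu_i/N\in[2a,1/a]$. With $f(x)=a/\log(1/x)$, node $i$ can therefore produce coins of bias $aN/\mu_i$.

Keep each edge within $I_0$ with a small constant probability $a'$. Then retain it only if fresh coins at both of its endpoints succeed. If $a'$ is small enough, Chernoff's bound shows that a given node needs more than $N$ tosses with probability $e^{-cN}=o(1/n)$.

With an unlimited supply of tosses, the retained edges would be independent with probabilities

$$\frac{a'a^2N^2\,B(\sigma_i,\sigma_j)}{w(\sigma_i)\,w(\sigma_j)},$$

in which $\theta_i$ and $\theta_j$ have canceled. So, given the latent variables of $J_0$, the output is within $o(1)$ in total variation of a block model $(\pi,DBD)$. The entries of $D$ lie in a compact subset of $(0,\infty)$ depending only on $b$, and the DCBM count is unchanged.

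Under the hypothesis of part 1, $\mathrm{SNR}^*(\pi,DBD)\to\infty$ uniformly over this compact set. Apply Theorems 3.1 and 3.2 to the output, with $u\to\infty$ slowly.

For part 2, take $\theta_i=D(\sigma_i)$. By (1.3), the resulting law is within $o(1)$ in total variation of a block model with fewer communities. The entries of that model have the order of $p$, so it belongs to $\mathcal D_n(p,b)$ for large $b$. No honest estimator can then be consistent. ∎

### E.2 Proof of Proposition 3.1

Put $g=\varepsilon\sqrt p$. For part 1, compare with the two-type model with equal weights and $B'=p\begin{pmatrix}1&\beta\\\beta&1\end{pmatrix}$. Use the colors $\{1\}$ and $\{2,3\}$, with $B_0=B'$.

If $\chi=0$, summing over a leaf shows that every tree with an edge has density zero, so $\rho=O(g)$. If $\chi=1$, all trees with at most two vertices agree, so $\rho=O(g^{2/3})$. These bounds give $\mathrm{SNR}^*=O(\delta)$ and $\mathrm{SNR}^*=O((n\delta^4)^{1/6})$, respectively.

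For part 2, replace $B$ by $DBD$. Suppose that along a subsequence there are a model $P'$ with at most two communities and a frame in which the maximum in (1.2) is $O(n^{-1/2})$. Since $np\to\infty$, type 1 has a color of its own. Also, each entry of $B'$ is $1+o(1)$ times an entry of $B$ with the same colors.

So rows of $B'$ of color $z(1)$ are not proportional to the other rows. The other rows must then be proportional to one another, with bounded ratios.

In either model, let $\bar B(x,c)$ be the weighted average of row $x$ over the types of color $c$. For $x$ not of color $z(1)$, define

$$h(x)=p^{-1/2}\big\{a\bar B(x,z(1))-\tfrac12\bar B(x,z(2))-\tfrac12\bar B(x,z(3))\big\},$$

where $a\asymp1$ is chosen so that $h(2)+h(3)=0$ in the true model.

In that model, the logarithm of $B(x,1)/\{B(x,2)+B(x,3)\}$ differs between $x=2$ and $x=3$ by

$$2\varepsilon\Big(\frac1\beta-\frac{D_2-D_3}{D_2+D_3}\Big)+O(\varepsilon^2)\asymp\varepsilon .$$

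Hence $|h(2)|=|h(3)|\asymp g$.

In both models, $h$ is a common function of the color, of size $O(n^{-1/2})$, plus a bounded combination of averages of the residual kernel. Trees with at most three vertices therefore show that $\sum_x\pi(x)h(x)^j$ differs between the models by $O(n^{-(j+1)/2})$ for $j=1,2$.

Under $P'$, the first moment is thus $O(1/n)$. The values of $h$ under $P'$ have one sign and bounded ratios, so the second moment is $O(n^{-2})$. Comparing second moments gives $g^2=O(n^{-3/2})$. That is, $n\delta^4=O(1)$, a contradiction. ∎
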